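# A Dimension-Free Leading Term for Stochastic Zeroth-Order Optimization under Weak Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex stochastic zeroth-order optimization (S-ZOO) in $\mathbb R^d$. The cost functions are $L$-smooth, their gradients have variance at most $\sigma^2$ and may be dense, and some minimizer has 1-norm at most $R$. For fixed $L,R,\sigma$, the method of Liu and Yang reaches accuracy $\epsilon$ with $O(\epsilon^{-3}\ln d)$ function values, and zeroth-order mirror descent does so with $O(\epsilon^{-2}\ln d)$. Under the same assumptions, we prove the bound $O(\epsilon^{-2}+\epsilon^{-1}\ln^6 d)$. Its leading term contains neither the dimension nor a logarithm. If the individual cost functions are convex, or if $\sigma\ge LR$, this term is $O(\sigma^2R^2/\epsilon^2)$, which is optimal up to an absolute constant even among methods that observe full stochastic gradients. For $\mu$-strongly convex problems with an $s$-sparse minimizer, we obtain the optimal leading term $O(s\sigma^2/(\mu\epsilon))$.

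## 1 Introduction

When an objective is available only through a simulator, an optimization method must work with function values. This paper asks how much that restriction costs in high dimension. We consider

$$\min_{x\in\mathbb R^d}\ \{F(x):=\mathbb E[f(x,\xi)]\},\tag{1}$$

where $d\ge3$, $F$ is finite and convex, and $f(\cdot,\xi)$ is differentiable for almost every $\xi$. We work under the five assumptions of Liu and Yang [17], with known constants $\sigma,L,R>0$.

**Assumption 1.** Independent copies of $\xi$ can be generated.

**Assumption 2.** On input $(x,\xi)$, an oracle returns $f(x,\xi)$.

**Assumption 3.** For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 4.** For almost every $\xi$, $\nabla f(\cdot,\xi)$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 5.** Problem (1) has a minimizer $x^*$ with $\|x^*\|_1\le R$.

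Assumption 5 is called weak sparsity. Assumption 2 allows a stored sample to be evaluated again. The method of [17] evaluates each sample twice, whereas ours returns to some samples many times. We count every call.

Two further conditions are used only where stated.

**Assumption 6.** For almost every $\xi$, $f(\cdot,\xi)$ is convex.

**Assumption 7.** $F$ is $\mu$-strongly convex and $\|x^*\|_0\le s$, where $\mu$ and $s$ are known.

Assumption 6 holds for the usual convex learning losses and for the test problem in [17].

Without sparsity, the query complexity of S-ZOO is polynomial in $d$ [9, 11]. Polylogarithmic dependence is possible when gradients are sparse or compressible [4, 5, 22]. For noiseless problems with approximately sparse gradients, Qiu and Tong [20] obtain a factor $\ln\ln d$ through the adaptive recovery scheme of [13].

Liu and Yang [17] dispense with gradient sparsity, and their main theorem gives a complexity of order $\epsilon^{-3}\ln d$. A stronger benchmark follows from known tools. The Rademacher gradient estimator has a dimension-free second moment in the maximum norm ([9, proof of Corollary 3], [21, Lemma 3]). Mirror descent with this estimator therefore has complexity of order $\epsilon^{-2}\ln d$ (Lemma 3 below). This is the best bound we know from the literature under Assumptions 1–5.

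In all these results, a function of $d$ multiplies the leading term. We propose a sample-reusing stochastic gradient-free (SR-SGF) algorithm that removes this factor and introduces no factor $\ln(1/\epsilon)$ in its place. Table 1 gives the comparison.

**Table 1.** Query complexities up to absolute constants. $D_0$ is the squared initial distance to $x^*$.

| Result | Complexity | Further assumption |
|---|---|---|
| [17], Theorem 1 | $(D_0+R)^3L\sigma^2\epsilon^{-3}\ln d$ | none |
| Mirror descent | $(\sigma^2R^2\epsilon^{-2}+LR^2\epsilon^{-1})\ln d$ | none |
| **Theorem 1(a)** | $\sigma(\sigma+LR)R^2\epsilon^{-2}+LR^2\epsilon^{-1}\ln^6d$ | none |
| **Theorem 1(b)** | $\sigma^2R^2\epsilon^{-2}+LR^2\epsilon^{-1}\ln^6d$ | 6 |
| [17], Theorem 2 | $(s+R+D_0)^2L\sigma^2\mu^{-1}\epsilon^{-2}\ln d$ | 7 ($s$ may be unknown) |
| **Theorem 2** | $s\sigma^2\mu^{-1}\epsilon^{-1}$ + lower-order terms | 7 |

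Mirror descent pays $\ln d$ to control the estimation error in all coordinates at once. We control it only against the fixed vector $x^*$ and against the vectors the algorithm selects. For the first purpose, a coordinate is measured in proportion to its second moment. For the second, it is measured in proportion to how much it has been used. Both budgets are summable over the coordinates.

Several ingredients come from earlier work:

- Adaptive sensing removes logarithmic factors from support recovery under known, homogeneous Gaussian noise [8, 12, 18]. Our scan follows distilled sensing [12], but the noise here is unknown, uneven, dependent on $x$, and only square integrable.
- We learn second moments by length-squared sampling [10], which was used for optimization in [6].
- Our treatment of adaptively selected coordinates is in the spirit of logarithm-free bandit analysis [3].
- The outer loop combines exponentiated gradient [16], queries at averaged iterates [7], and dyadic variance reduction [2].

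### 1.1 Outline

Section 2 explains how gradients are measured. Section 3 describes the algorithm. Section 4 proves the complexity bounds and a lower bound, and Section 5 concludes. The subroutines are analyzed in Appendix A.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $[d]=\{1,\dots,d\}$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Let $\Delta(x)=F(x)-F(x^*)$. Smoothness gives

$$\|\nabla F(x)\|^2\le2L\Delta(x),\qquad\text{and}\qquad \|\nabla F(x)\|\le2LR,\quad\Delta(x)\le2LR^2\quad\text{if }\|x\|_1\le R.\tag{2}$$

Throughout, $h$ is the integer with $4^{h-1}<\ln d\le4^h$, and $\varsigma^2=4^{-h}\sigma^2/d$.

## 2 Gradient approximation via stored samples

A *row* is a vector $A=\nabla f(x,\xi)$ or $A=\nabla f(x,\xi)-\nabla f(x',\xi)$, where the points and the sample are stored. An *ideal probe* of $A$ in direction $u$ returns

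$$\langle A,u\rangle+Z,\qquad Z\sim\mathcal N(0,\varsigma^2\|u\|_0),$$

where the algorithm draws $Z$ afresh. To implement a probe with $u\ne0$, we replace each $\langle\nabla f(x,\xi),u\rangle$ by

$$\frac{\|u\|^2}{\delta}\Big[f\big(x+\delta u/\|u\|^2,\xi\big)-f(x,\xi)\Big].\tag{3}$$

A probe thus costs at most four oracle calls.

**Lemma 1.** *Suppose a procedure accesses $f$ only through probes and never makes more than $K$ of them. Its runs with ideal and with implemented probes can be coupled to agree with probability at least $1-KL\delta/\varsigma$.*

*Proof.* By Assumption 4, (3) has error at most $L\delta/2$. Given the samples and the history, the two responses are Gaussian with a common variance of at least $\varsigma^2$, and their means differ by at most $L\delta$. Their total variation distance is at most $L\delta/\varsigma$. Couple the probes one at a time. ∎

All probes are taken to be ideal until the last step of the proof of Theorem 1.

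A *table* consists of $M$ rows $A^1,\dots,A^M$ of the same form, at the same points, with fresh independent samples. Put

$$\bar A=\frac1M\sum_{m}A^m,\qquad v_i=\varsigma^2+\frac1M\sum_m(A^m_i)^2,\qquad v(S)=\sum_{i\in S}v_i,\qquad V=v([d]).$$

These quantities are unknown to the algorithm.

A *sign estimate on $S$ of size $q$* is the average of $q$ independent vectors $Yu$. Here $u$ has independent uniform signs on $S$ and zeros elsewhere, and $Y$ is a probe of a uniformly random row in direction $u$. Given the table, coordinate $i\in S$ of this estimate has mean $\bar A_i$ and variance at most $v(S)/q$.

The next lemma finds the coordinates on which $v_i$ is large.

**Lemma 2.** *For any table and any integer $n\ge1$, $O(M+n\ln^2d)$ probes suffice to produce integers $c_i\ge0$ with $\sum_ic_i=n$ such that, conditionally on the table,*

$$\mathbb E\Big[\frac{v_i}{c_i+1}\Big]\le\frac{5V}{n}\qquad\text{for every }i\in[d].\tag{4}$$

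*Proof.* Let $b_m(S)=\sum_{i\in S}((A^m_i)^2+\varsigma^2)$. Probe row $m$ in $q$ independent standard Gaussian directions supported on $S$. The sum of the squared responses has the law of $b_m(S)\chi^2_q$.

*Drawing a coordinate from row $m$.* Let $D=\lceil\log_2d\rceil$ and start from $S=[d]$. While $|S|>1$, split $S$ into fixed, nearly equal halves $S'$ and $S''$. Form the sums of squares $X'$ and $X''$ on the two halves with $q=4D$. Move to $S'$ with probability $X'/(X'+X'')$, and otherwise to $S''$. Since

$$\mathbb E\frac{X''}{X'}=\frac{b_m(S'')}{b_m(S')}\cdot\frac{4D}{4D-2},$$

Jensen's inequality shows that we move to $S'$ with probability at least $(1-\frac1{2D})\,b_m(S')/b_m(S)$. The same holds for $S''$. There are at most $D$ moves, so we end at $i$ with probability at least $b_m(\{i\})/(2b_m([d]))$.

*Drawing the rows.* Use six Gaussian probes of each row to obtain $\zeta_mb_m([d])$, where the $\zeta_m\sim\chi_6^2$ are independent. Repeat the following $n$ times: select a row with probability proportional to $\zeta_mb_m([d])$, and draw a coordinate from it. Let $c_i$ be the number of times $i$ is drawn.

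Given $(\zeta_m)$, the count $c_i$ is binomial with success probability

$$\pi_i\ge\frac{\sum_m\zeta_mb_m(\{i\})}{2\sum_m\zeta_mb_m([d])}=\frac{v_i}{2V}\cdot\frac{\zeta'}{\zeta''},$$

where $\zeta'$ and $\zeta''$ are fixed convex combinations of the $\zeta_m$. The conditional mean of $1/(c_i+1)$ is at most $1/(n\pi_i)$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E[\zeta''/\zeta']\le\big(\mathbb E\zeta_1^2\cdot\mathbb E\zeta_1^{-2}\big)^{1/2}=(48/8)^{1/2}.$$

Since $2\sqrt6<5$, (4) follows. ∎

Lemma 2 concerns the empirical moments of stored samples. For this reason it needs no tail condition on the noise.

## 3 The proposed sample-reusing stochastic gradient-free (SR-SGF) algorithm

SR-SGF runs in epochs, each of which halves the bound on the expected gap. An epoch maintains a growing working set $S_t$ of coordinates. *Trackers* estimate gradients on this set, and *scans* enlarge it. Define

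$$\Psi(\theta)_i=-R\,\frac{\sinh\theta_i}{\sum_{j=1}^d\cosh\theta_j}.$$

Then $\|\Psi(\theta)\|_1\le R$, and $\Psi(\theta)$ has the same support as $\theta$.

**Algorithm 1 (one epoch).**

*Initialization.* Take $x_0$ with $\|x_0\|_1\le R$ and parameters $B,N,n_0,n,\tau,\eta$. Set $T=BN$ and $\theta_1=0$. Set $S_1=[d]$ if $n_0\ge d$, and $S_1=\emptyset$ otherwise.

For $t=1,\dots,T$:

- **Step 1.** Set $z_t=\Psi(\eta\theta_t)$ and $x_t=(Tx_{t-1}+4z_t)/(T+4)$.
- **Step 2.** For $l=0,\dots,h$ in order, do the following if $2^{-l}N$ divides $t-1$. Set $y_l=x_t$, and start a new level-$l$ tracker with $M=\lceil2^{-3l/2}N\rceil$, lifetime $P=2^{-l}N$ and parameter $n$. Its rows are $\nabla f(y_0,\xi)$ if $l=0$, and $\nabla f(y_l,\xi)-\nabla f(y_{l-1},\xi)$ if $l\ge1$.
- **Step 3.** Send the request $(z_t,S_t)$ to the $h+1$ current trackers. Call their answers $g_t^0,\dots,g_t^h$.
- **Step 4.** Draw a fresh $\xi$ and a uniform $u_t\in\{-1,1\}^d$. Let $Y_t$ be a probe of $\nabla f(x_t,\xi)-\nabla f(y_h,\xi)$ in direction $u_t$. Set
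$$g_t=\sum_{l=0}^hg_t^l+(Y_tu_t)_{S_t},\qquad\theta_{t+1}=\theta_t+g_t.$$
- **Step 5.** Draw $U_t$ uniformly from $[T]$. If $U_t\le n_0<d$, run a scan with input $(x_t,\ U_t\tau,\ \lceil n_0/U_t\rceil)$ and add its output to $S_t$ to form $S_{t+1}$. Otherwise set $S_{t+1}=S_t$.

*Output.* $\bar x=T^{-1}\sum_{t=1}^Tx_t$.

By induction, $z_t$ is supported on $S_t$ and $\|x_t\|_1\le R$.

**Algorithm 2 (tracker with parameters $M,P,n$).** Create a table with $M$ rows and compute the counts $c_i$ of Lemma 2. For each coordinate $i$, keep a list of probes of independent uniformly random rows in the $i$th coordinate direction. The lists start empty. On the $t$th request $(z_t,S_t)$, where $t\le P$:

- **Step 1.** Set $w_{t,i}=(PR)^{-1}\sum_{r\le t}|z_{r,i}|$, summing over the requests this tracker has received.
- **Step 2.** For each $i\in S_t$, extend list $i$ to length $\big\lceil M\big(\frac{c_i+1}{n}+w_{t,i}\big)\big\rceil$.
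- **Step 3.** Return $\hat a_t$, where $\hat a_{t,i}$ is the average of list $i$ for $i\in S_t$ and is zero otherwise.

The following proposition is the central estimate. Its first bound contains neither $d$ nor $n$.

**Proposition 1.** *Fix the points that define the rows, and let $a=\mathbb EA^1$. Suppose the sets $S_t$ increase and $\|z_t\|_1\le R$. The requests may depend on earlier answers. Then*

$$\mathbb E\sum_{t=1}^P\sum_{i\in S_t}|\hat a_{t,i}-a_i|\,\big(|z_{t,i}|+|x_i^*|\big)\le11\,PR\sqrt{\mathbb EV/M},\tag{5}$$

$$\mathbb E\max_{t\le P,\ i\in S_t}|\hat a_{t,i}-a_i|^2\le10\,n\,\mathbb EV/M.\tag{6}$$

*The tracker makes $O\big(M+n\ln^2d+(1+M/n)|S_P|\big)$ probes.*

*Proof.* See Appendix A.1. ∎

The scan first sets aside the coordinates with large second moments. It then filters the others repeatedly, so that their total noise decreases geometrically.

**Algorithm 3 (scan with input $x,\lambda,k$).** Let $H=\lceil2\sigma^2/\lambda^2\rceil+k$.

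- **Step 1.** Create a table of $640H$ rows $\nabla f(x,\xi)$. Apply Lemma 2 with $n=6400\cdot4^hk$, and set $W_0=\{j:c_j=0\}$.
- **Step 2.** For $r=0,\dots,h-1$, compute a sign estimate on $W_r$ of size $\lceil10^5\,2^{-r}H\rceil$. Let $W_{r+1}$ consist of the $j\in W_r$ whose estimate has absolute value at least $\lambda/2$.
- **Step 3.** Compute the coordinatewise median of $\lceil8\ln(20d)\rceil$ independent sign estimates on $W_h$, each of size $\lceil1280\cdot4^{-h}H\rceil$. Let $W$ consist of the $j\in W_h$ whose median has absolute value at least $\lambda/2$. If $|W|>64k$, reset $W=\emptyset$.

*Output.* $W\cup\{j:c_j>0\}$.

**Proposition 2.** *For $\lambda>0$ and an integer $k\ge1$, the scan makes $O(\sigma^2/\lambda^2+k\ln^3d)$ probes and returns $O(k\ln d)$ coordinates. If $\|\nabla F(x)\|^2\le k\lambda^2$, then each $i$ with $|\nabla_iF(x)|\ge\lambda$ is returned with probability at least $1/2$.*

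*Proof.* See Appendix A.2. ∎

## 4 Main complexity results for the SR-SGF

### 4.1 Complexity in solving convex S-ZOO problems

We need the following standard facts [9, 16]. Part (b) is the benchmark of Table 1, and it also supplies our starting point.

**Lemma 3.** *(a) Let $\theta_1=0$, $\theta_{r+1}=\theta_r+g_r$ and $z_r=\Psi(\eta\theta_r)$, for arbitrary vectors $g_r$ and $\eta>0$. For every $t$,*

$$\sum_{r\le t}\langle g_r,z_r-x^*\rangle\le\frac{R\ln(2d)}{\eta}+\frac{R\eta}2\sum_{r\le t}\|g_r\|_\infty^2.$$

*(b) A point $x$ with $\|x\|_1\le R$ and $\mathbb E\Delta(x)\le\varepsilon$ can be found with $\lceil8R^2(\sigma^2+L\varepsilon)\varepsilon^{-2}\ln(2d)\rceil$ probes.*

*Proof.* See Appendix A.3. ∎

Let $\alpha\in(0,1/2]$ be an absolute constant, fixed in the proof below, and put

$$\varepsilon_0=\min\{LR^2,\ \sigma^2/(L\ln^5d)\}.$$

An epoch with target $\varepsilon\le\varepsilon_0$ uses the parameters

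$$\tau=\frac{\alpha\varepsilon}R,\quad N=2^{\lceil\log_2(\sigma^2/\tau^2)\rceil},\quad n_0=\Big\lceil\frac{LR^2}{\alpha^2\varepsilon}\Big\rceil,\quad n=\lceil n_0\ln^2d\rceil,\quad\eta=\frac{\ln d}{\sigma\sqrt T}.\tag{7}$$

We take $B=\lceil8LR/\sigma\rceil$ in general, and $B=1$ under Assumption 6.

For a desired accuracy $\epsilon$, let $\varepsilon'$ be the first of $\epsilon/2,\epsilon,2\epsilon,\dots$ that exceeds $\varepsilon_0$. SR-SGF starts from $0$ if $\varepsilon'\ge LR^2$. Otherwise it starts from the point given by Lemma 3(b) at accuracy $\varepsilon'$. It then runs epochs with targets $\varepsilon'/2,\varepsilon'/4,\dots,\epsilon/2$, each starting from the previous output. There are no epochs if $\varepsilon'=\epsilon/2$.

**Theorem 1.** *Suppose Assumptions 1–5 hold, and let $\epsilon>0$. For a suitable $\delta$ depending only on $d,L,R,\sigma,\epsilon$, SR-SGF returns $\hat x$ with $\mathbb E[F(\hat x)-F(x^*)]\le\epsilon$. There is an absolute constant $C$ such that:*

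*(a) the expected number of oracle calls is at most*
$$C\left(\frac{\sigma(\sigma+LR)R^2}{\epsilon^2}+\frac{LR^2}{\epsilon}\ln^6d\right);$$

*(b) if Assumption 6 also holds, it is at most*
$$C\left(\frac{\sigma^2R^2}{\epsilon^2}+\frac{LR^2}{\epsilon}\ln^6d\right).$$

*Proof.* Consider an epoch with target $\varepsilon\le\varepsilon_0$ and a possibly random start satisfying $\mathbb E\Delta(x_0)\le2\varepsilon$. We show that $\mathbb E\Delta(\bar x)\le\varepsilon$ and that the epoch makes $O(BN)$ probes in expectation. Define

$$\bar\Delta=\max_{0\le t\le T}\mathbb E\Delta(x_t),\qquad\omega=1+\bar\Delta/\varepsilon.$$

Both are finite by (2). In Steps 1–6, the constants hidden in $\lesssim$ do not depend on $\alpha$.

From $\varepsilon\le\varepsilon_0$ we get $4\le LR^2/(\alpha^2\varepsilon)\le N/\ln^5d$. Hence $2^h$ divides $N$, and

$$n_0\le N,\qquad n_0\le\frac{2N}{\ln^5d},\qquad n\le\frac{4N}{\ln^3d},\qquad n_0\tau\ge\frac{LR}\alpha,\qquad L\bar\Delta\le4^{1-h}\sigma^2\omega.\tag{8}$$

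**Step 1: second moments.** Let $0\le l\le h$ and $|t-t'|\le2^{-l}N$, and let $\xi$ be fresh. We claim that

$$\mathbb E\|\nabla f(x_t,\xi)-\nabla f(x_{t'},\xi)\|^2\lesssim4^{-l}\sigma^2\omega.\tag{9}$$

Each iteration moves $x_t$ by at most $8R/T$. If $B\ge8LR/\sigma$, then $L\|x_t-x_{t'}\|\le2^{-l}\sigma$, and (9) follows from Assumption 4.

Under Assumption 6, the standard inequality for smooth convex functions gives

$$\|\nabla f(x,\xi)-\nabla f(x^*,\xi)\|^2\le2L\big[f(x,\xi)-f(x^*,\xi)-\langle\nabla f(x^*,\xi),x-x^*\rangle\big].$$

The right side has mean $2L\Delta(x)$ because $\nabla F(x^*)=0$. So the left side of (9) is at most $8L\bar\Delta$, and (8) applies.

The anchors $y_l$ and $y_{l-1}$ are at most $2^{-l}N$ iterations apart, while $x_t$ and $y_h$ are at most $2^{-h}N$ apart. A level-0 row has second moment at most $\sigma^2+2L\bar\Delta$. Also $d\varsigma^2=4^{-h}\sigma^2$. If $V_l$ denotes the value of $V$ for any level-$l$ tracker, we conclude that

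$$\mathbb EV_l\lesssim4^{-l}\sigma^2\omega,\qquad\mathbb EY_t^2\lesssim\sigma^2\omega/\ln d.\tag{10}$$

Since $z_r$ is supported on $S_r$, we have

$$\langle\nabla F(x_r),z_r-x^*\rangle=\underbrace{\langle g_r,z_r-x^*\rangle}_{\mathrm I_r}+\underbrace{\langle\nabla F(x_r)_{S_r}-g_r,\ z_r-x^*\rangle}_{\mathrm{II}_r}-\underbrace{\sum_{i\notin S_r}\nabla_iF(x_r)\,x_i^*}_{\mathrm{III}_r}.\tag{11}$$

We bound the three terms summed over $r\le t$, for an arbitrary $t\le T$.

**Step 2: the term I.** The means of the rows of the current trackers add up to $\nabla F(y_h)$. Thus, on $S_r$, the vector $g_r$ is the sum of $\nabla F(y_h)$, the tracker errors, and $Y_ru_r$. By Minkowski's inequality together with (2), (6), (8) and (10),

$$\big(\mathbb E\|g_r\|_\infty^2\big)^{1/2}\lesssim\sqrt{L\bar\Delta}+\sum_{l=0}^h2^{-l/4}\sigma\sqrt{\frac{n\omega}N}+\sigma\sqrt{\frac\omega{\ln d}}\lesssim\sigma\sqrt{\frac\omega{\ln d}}.$$

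Lemma 3(a), the choice of $\eta$, and the inequality $\sigma/\sqrt T\le\tau$ now give

$$\mathbb E\sum_{r\le t}\mathrm I_r\lesssim R\sigma\sqrt T\,\omega\le\alpha T\varepsilon\omega.$$

**Step 3: the term II.** Given everything that precedes its draw, $Y_ru_r$ has mean $\nabla F(x_r)-\nabla F(y_h)$. Its error therefore contributes zero in expectation.

For the trackers, apply (5) conditionally on the history at their creation, and then use Jensen's inequality and (10). The lifetimes at each level add up to $T$. Hence

$$\mathbb E\sum_{r\le t}\mathrm{II}_r\lesssim TR\sum_{l=0}^h\sqrt{\frac{4^{-l}\sigma^2\omega}{2^{-3l/2}N}}\lesssim TR\tau\sqrt\omega\le\alpha T\varepsilon\omega.$$

**Step 4: the term III.** This term vanishes if $n_0\ge d$. Otherwise fix $i$, and let $Q_r$ be the number of positive integers $U$ with

$$\frac{\|\nabla F(x_r)\|^2}{n_0\tau^2}\le U\le\frac{|\nabla_iF(x_r)|}\tau.$$

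By (2) and (8), every such $U$ is at most $n_0\le T$. It also satisfies both hypotheses of Proposition 2 with $\lambda=U\tau$ and $k=\lceil n_0/U\rceil$. So, given the past, $i\in S_{r+1}$ with probability at least $Q_r/(2T)$. A coordinate enters the working set at most once, and therefore

$$\mathbb E\sum_{r\le T}\mathbf 1\{i\notin S_r\}\,Q_r\le2T.$$

The definition of $Q_r$ gives $|\nabla_iF(x_r)|\le\tau(Q_r+1)+\|\nabla F(x_r)\|^2/(n_0\tau)$. Thus

$$\mathbb E\sum_{r\le T}\mathbf 1\{i\notin S_r\}\,|\nabla_iF(x_r)|\le3T\tau+\frac{2TL\bar\Delta}{n_0\tau}.$$

Multiply by $|x_i^*|$, sum over $i$, and use (8). This yields $\mathbb E\sum_{r\le T}|\mathrm{III}_r|\le3\alpha T\varepsilon\omega$.

**Step 5: accuracy of the epoch.** By (11) and Steps 2–4, we can fix the absolute constant $\alpha$ so that

$$\mathbb E\sum_{r\le t}\langle\nabla F(x_r),z_r-x^*\rangle\le\frac{T(\varepsilon+\bar\Delta)}{32}\qquad\text{for all }t\le T.$$

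The update of $x_r$ gives $z_r-x_r=\frac T4(x_r-x_{r-1})$. By convexity,

$$\langle\nabla F(x_r),z_r-x^*\rangle\ge\Delta(x_r)+\tfrac T4\big(\Delta(x_r)-\Delta(x_{r-1})\big).$$

Summing and using $\mathbb E\Delta(x_0)\le2\varepsilon$, we obtain

$$\frac14\,\mathbb E\Delta(x_t)+\frac1T\sum_{r=1}^t\mathbb E\Delta(x_r)\le\frac\varepsilon2+\frac{\varepsilon+\bar\Delta}{32}.\tag{12}$$

Dropping the sum and maximizing over $t$ gives $\bar\Delta\le2\varepsilon+(\varepsilon+\bar\Delta)/8$, so $\bar\Delta\le3\varepsilon$. Now (12) with $t=T$ and convexity give $\mathbb E\Delta(\bar x)\le\varepsilon$.

**Step 6: cost of the epoch.** If $n_0<d$, each $U\le n_0$ is drawn once in expectation. By Proposition 2, the expected number of probes in all scans is at most a constant times

$$\sum_{U=1}^{n_0}\Big(\frac{\sigma^2}{U^2\tau^2}+\frac{n_0}U\ln^3d\Big)\lesssim N+n_0\ln^4d\lesssim N.$$

The same proposition gives $\mathbb E|S_T|\lesssim n_0\ln^2d\le n$. If $n_0\ge d$, there are no scans and $|S_T|=d\le n$.

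There are $2^lB$ trackers at level $l$. By Proposition 1, their expected total cost is at most a constant times

$$\sum_{l=0}^h2^lB\big(2^{-3l/2}N+n\ln^2d\big)\lesssim BN,$$

where we used $2^h\le2\sqrt{\ln d}$ and (8). The probes $Y_t$ add another $BN$. Finally, $N\le2\sigma^2R^2/(\alpha\varepsilon)^2$.

**Step 7: the whole method.** The starting point has expected gap at most $\varepsilon'$, by Lemma 3(b) or because $\Delta(0)\le LR^2/2$. If Lemma 3(b) is used, then $\varepsilon_0<\varepsilon'<LR^2$, and so $\sigma^2<L\varepsilon'\ln^5d$. Its cost is then $O(LR^2\ln^6d/\varepsilon')$.

By induction over the epochs, the final expected gap is at most $\epsilon/2$. The cost bounds of the epochs form a geometric series with sum $O(B\sigma^2R^2/\epsilon^2)$. The two choices of $B$ give (a) and (b) for ideal probes.

Every run makes at most $K$ probes, for some $K\ge1$ that is polynomial in $d$, $LR^2/\epsilon$ and $\sigma R/\epsilon$. Choose $\delta$ so that

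$$KL\delta/\varsigma\le\min\{1/K,\ \epsilon/(4LR^2)\}.$$

By Lemma 1 and (2), implementing the probes adds at most $\epsilon/2$ to the expected gap and at most one probe to the expected cost. (When $\epsilon>LR^2$, we simply return $0$.) ∎

**Remark 1.**

- Suppose Assumption 6 holds or $\sigma\ge LR$. For $\epsilon\le\min\{LR^2/16,\ \sigma^2/(L\ln^6d)\}$, Theorem 1 and Proposition 3 below show that the minimax query complexity is $\Theta(\sigma^2R^2/\epsilon^2)$, with absolute constants.
- The dimension enters the cost bound only through the starting point. Step 7 also bounds that cost by $O(L^2R^2\sigma^{-2}\ln^{11}d)$, for every $\epsilon$. For fixed $L,R,\sigma$, Assumptions 1–5 alone therefore give the complexity $O(\epsilon^{-2}+\ln^{11}d)$.
- Lemma 3(b) can be the smaller bound at low accuracy, or in case (a) when $LR/\sigma$ exceeds $\ln d$. The better of the two methods can be selected in advance.

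### 4.2 Complexity in solving strongly convex S-ZOO problems

We combine Theorem 1 with restarts and sparsification, as in the first-order methods of [1, 14], and with the selection rule of [19]. Assumption 6 is not needed.

**Theorem 2.** *Under Assumptions 1–5 and 7, a point with $\Delta(\hat x)\le\epsilon$ can be found with probability at least $3/4$ using*

$$O\left(\frac{s\sigma^2}{\mu\epsilon}+\frac{s^2L^2}{\mu^2}+\frac{sL}\mu\,\ln^6d\,\ln^2\Big(2+\frac{\mu R^2}\epsilon\Big)\right)$$

*oracle calls.*

*Proof.* Let $r_j=2^{-j}R$, and let $J\ge0$ be least with $\mu r_J^2\le\epsilon$. Starting from $p_0=0$, we construct $s$-sparse points $p_j$ with $\|p_j-x^*\|\le r_j$. Such a point satisfies $\|p_j-x^*\|_1\le\sqrt{2s}\,r_j$.

For $j<J$, apply Theorem 1(a) to $f(p_j+\cdot,\xi)$ with radius $\sqrt{2s}\,r_j$ and accuracy $\mu r_j^2/2304$. Stop the run and return $p_j$ if it exceeds eight times its cost bound. By strong convexity and Markov's inequality, the resulting point lies within $r_j/12$ of $x^*$ with probability at least $3/4$.

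Make $O(J-j)$ independent runs. By Hoeffding's inequality, more than half succeed, except with probability $2^{-(J-j)}/8$. Select the output around which the smallest ball contains more than half of the outputs. That ball has radius at most $r_j/6$ and contains a successful output. The selected point is therefore within $r_j/4$ of $x^*$. Keeping its $s$ largest entries in absolute value at most doubles this distance, and gives $p_{j+1}$.

Finish with one run from $p_J$, with radius $\sqrt{2s}\,r_J$ and accuracy $\epsilon/16$, stopped at sixteen times its cost bound. The total failure probability is at most $1/8+1/8$.

Put $m=s\sigma^2/(\mu\epsilon)$ and $\kappa=sL/\mu$. A run at stage $j\le J$ costs

$$O\big(4^{j-J}m+2^{j-J}\kappa\sqrt m+\kappa\ln^6d\big).$$

The total is $O(m+\kappa\sqrt m+(J+1)^2\kappa\ln^6d)$, and $2\kappa\sqrt m\le m+\kappa^2$. ∎

### 4.3 Optimality of the leading terms

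The next bound follows the classical testing argument [9, 19]. We include it to confirm that reusing samples cannot improve the leading terms further.

**Proposition 3.** *Let $1\le s\le d$ and $\mu=16s\epsilon/R^2\le L$. Consider an algorithm that sees samples only through the oracle. Suppose that, on every problem satisfying Assumptions 1–7, it achieves $\mathbb E\Delta(\hat x)\le\epsilon$ or $\mathbb P(\Delta(\hat x)\le\epsilon)\ge3/4$. Then its worst-case expected number of calls $\bar K$ satisfies*

$$\bar K\ge\frac{\sigma^2R^2}{4096\,\epsilon^2}=\frac{s\sigma^2}{256\,\mu\epsilon}.$$

*Proof.* For $\beta\in\{-1,1\}^s$, take

$$f(x,\xi)=\frac\mu2\|x\|^2-\sum_{j\le s}\xi_jx_j,\qquad\xi\sim\mathcal N\Big(\frac{\mu R}s\beta,\ \frac{\sigma^2}sI_s\Big).$$

All the assumptions hold, with $x^*=(R\beta/s,0)$. Each coordinate $j\le s$ on which $\hat x$ has the wrong sign adds at least $8\epsilon/s$ to the gap. Under either guarantee, the expected fraction of wrong signs is at most $3/8$.

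Let $\mathbb P_\beta$ be the law of the transcript, and let $\beta^j$ be $\beta$ with sign $j$ flipped. Averaged over $\beta$ and $j$, the total variation distance between $\mathbb P_\beta$ and $\mathbb P_{\beta^j}$ is at least $1-2\cdot\frac38=\frac14$. By Pinsker's and Jensen's inequalities, their average Kullback–Leibler divergence is at least $1/8$.

Orthonormalize the first $s$ coordinates of each query against those of the earlier queries to the same sample. A call is then either redundant or equivalent to a new observation $\mathcal N(\mu R\langle\beta,u\rangle/s,\ \sigma^2/s)$ with $\|u\|=1$. The chain rule gives

$$\sum_j\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_{\beta^j})\le\frac{2\mu^2R^2}{s\sigma^2}\,\bar K.$$

The left side averages at least $s/8$, which proves the claim. ∎

For $s=1$, a single call can reveal $\xi$. The bound $\Omega(\sigma^2R^2/\epsilon^2)$ therefore applies to first-order methods as well.

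## 5 Concluding remarks

Under weak sparsity, function values suffice for a leading complexity term of order $\epsilon^{-2}$ with no dependence on the dimension. With convex cost functions, this term matches the first-order lower bound up to an absolute constant.

Two questions remain open. We do not know whether the factor $1+LR/\sigma$ separating Theorem 1(a) from the lower bound can be removed without Assumption 6. We also make no claim that the lower-order terms are optimal. The constants in our construction are large, and we have not tested the method numerically.

## Appendix A. Technical proofs

### A.1 Proof of Proposition 1

We use Kingman's inequality [15]: a random walk started at zero, whose independent and identically distributed increments have mean $-b<0$ and variance $v$, has expected supremum at most $v/(2b)$.

Condition on the table. Imagine that each list is generated in advance as an infinite sequence. The entries of list $i$ are independent and identically distributed, have mean $\bar A_i$ and variance at most $v_i$, and are independent of the counts. Let $\Sigma_{i,p}$ be the centered sum of the first $p$ entries. For real $q>0$, define the nonincreasing function

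$$e_i(q)=\sup_{p\in\mathbb N,\ p\ge q}|\Sigma_{i,p}|/p.$$

Whatever the requests are, for $i\in S_t$ we have

$$|\hat a_{t,i}-\bar A_i|\le e_i\Big(M\Big(\frac{c_i+1}n+w_{t,i}\Big)\Big).\tag{13}$$

The averages $\Sigma_{i,p}/p$ form a reverse martingale, so Doob's $L^2$ inequality gives

$$\mathbb E\,e_i(q)^2\le4v_i/q.\tag{14}$$

*Error against $x^*$.* By (14) and (4), $\mathbb E\,e_i(M(c_i+1)/n)\le\sqrt{20V/M}$. Hence

$$\mathbb E\sum_t\sum_{i\in S_t}|\hat a_{t,i}-\bar A_i|\,|x_i^*|\le5PR\sqrt{V/M}.\tag{15}$$

*Error against the requests.* Set $w_{0,i}=0$. Then $|z_{t,i}|=PR(w_{t,i}-w_{t-1,i})$ and $\sum_iw_{P,i}\le1$. By (13) and monotonicity, for any $\rho>0$,

$$\frac1{PR}\sum_t\sum_{i\in S_t}|\hat a_{t,i}-\bar A_i|\,|z_{t,i}|\le\sum_i\int_0^{w_{P,i}}e_i(Mw)\,dw\le\rho+\frac1M\sum_i\int_0^\infty(e_i(q)-\rho)_+\,dq.\tag{16}$$

The right side does not involve the requests.

For $y>0$, let $\ell_i(y)=\sup\{p:|\Sigma_{i,p}|>py\}$, with $\sup\emptyset=0$. The set $\{q>0:e_i(q)>y\}$ has length $\ell_i(y)$, and

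$$\ell_i(y)\le\frac2y\,\sup_{p\ge0}\Big(|\Sigma_{i,p}|-\frac{py}2\Big).$$

Applying Kingman's inequality to the two walks $\pm\Sigma_{i,p}-py/2$ gives $\mathbb E\,\ell_i(y)\le4v_i/y^2$. Therefore

$$\mathbb E\int_0^\infty(e_i(q)-\rho)_+\,dq=\int_\rho^\infty\mathbb E\,\ell_i(y)\,dy\le\frac{4v_i}\rho.$$

With $\rho=2\sqrt{V/M}$, the right side of (16) has expectation at most $4\sqrt{V/M}$.

*Removing the conditioning.* Replacing $\bar A$ by $a$ adds at most $2PR\|\bar A-a\|$ to the sum in (5), and $\mathbb E\|\bar A-a\|^2\le\mathbb EV/M$. Together with (15), (16) and Jensen's inequality, this gives (5) with the constant $5+4+2$.

By (13), the maximum in (6) is at most $2\sum_ie_i(M/n)^2+2\|\bar A-a\|^2$. By (14), its expectation is at most $(8n+2)\mathbb EV/M$. This proves (6).

Since $\sum_ic_i=n$ and $\sum_iw_{P,i}\le1$, the lists have total length at most $2M+(1+M/n)|S_P|$. Adding the cost of Lemma 2 completes the proof. ∎

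### A.2 Proof of Proposition 2

Since $4^h<4\ln d$, Step 1 makes $O(H+k\ln^3d)$ probes. Step 2 makes $O(H+h)$, and Step 3 makes $O(H+\ln d)$. The output has at most $6400\cdot4^hk+64k$ elements. This proves the first assertion.

For the second, let $a=\nabla F(x)$ and $\mathcal I=\{j:|a_j|>\lambda/8\}$. Then $|\mathcal I|\le64k$. We have $\mathbb EV\le H\lambda^2$ and $\mathbb E\|\bar A-a\|^2\le\lambda^2/1280$. By Markov's inequality, with probability at least $0.9$,

$$V\le20H\lambda^2,\qquad\|\bar A-a\|\le\lambda/8.$$

Fix such a table. Then $|\bar A_i|\ge7\lambda/8$, and $|\bar A_j|\le\lambda/4$ for $j\notin\mathcal I$.

By (4),

$$\mathbb E\,v(W_0\cap\mathcal I)\le64k\cdot\frac{5V}{6400\cdot4^hk}\le4^{-h}H\lambda^2.$$

So, with conditional probability at least $0.9$,

$$v(W_0\cap\mathcal I)\le10\cdot4^{-h}H\lambda^2.\tag{17}$$

Fix counts satisfying (17). If $c_i>0$, then $i$ is returned. Otherwise $i\in W_0$, and the following holds for $r=0$:

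$$i\in W_r,\qquad v(W_r)\le20\cdot4^{-r}H\lambda^2.\tag{18}$$

Suppose (18) holds for some $r<h$. By Chebyshev's inequality, each coordinate estimate in round $r$ errs by $\lambda/4$ or more with probability at most $p_r=0.0032\cdot2^{-r}$. Thus $i$ is discarded with probability at most $p_r$, and each $j\in W_r\setminus\mathcal I$ survives with probability at most $p_r$. By Markov's inequality,

$$v(W_{r+1}\setminus\mathcal I)\le10\cdot4^{-r-1}H\lambda^2$$

except with probability $8p_r$. In view of (17), condition (18) then holds for $r+1$. It therefore holds for $r=h$, except with probability $\sum_r9p_r<0.06$.

In that case, each estimate in Step 3 errs by $\lambda/4$ or more at a given coordinate with probability at most $1/4$. By Hoeffding's inequality and a union bound, all the medians err by less than $\lambda/4$, except with probability $0.05$. Then $i\in W\subseteq\mathcal I$, and $W$ is not reset.

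The total failure probability is at most $0.1+0.1+0.06+0.05<1/2$. ∎

### A.3 Proof of Lemma 3

(a) Let $Z_r=\sum_j\cosh(\eta\theta_{r,j})$. Let $X$ take the value $\pm g_{r,j}$ with probability $e^{\pm\eta\theta_{r,j}}/(2Z_r)$. Then $Z_{r+1}/Z_r=\mathbb Ee^{\eta X}$ and $\mathbb EX=-\langle g_r,z_r\rangle/R$. Hoeffding's lemma gives

$$\ln(Z_{r+1}/Z_r)\le-\eta\langle g_r,z_r\rangle/R+\eta^2\|g_r\|_\infty^2/2.$$

Sum over $r$, and use $Z_1=d$ together with

$$2Z_{t+1}\ge e^{\eta\|\theta_{t+1}\|_\infty}\ge e^{-\eta\langle\theta_{t+1},x^*\rangle/R}.$$

(b) Take $g_r=Y_ru_r$, where $u_r$ is uniform on $\{-1,1\}^d$ and $Y_r$ probes a fresh row $\nabla f(z_r,\xi)$ in direction $u_r$. Given the past, $g_r$ has mean $\nabla F(z_r)$, and $\|g_r\|_\infty^2=Y_r^2$ has mean at most $2\sigma^2+2L\Delta(z_r)$. Let $\eta=\varepsilon/(4R(\sigma^2+L\varepsilon))$, and let $T$ be the stated number of probes. Part (a) and convexity give

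$$\frac1T\sum_{r\le T}\mathbb E\Delta(z_r)\le\frac\varepsilon2+\frac\varepsilon4+\frac1{4T}\sum_{r\le T}\mathbb E\Delta(z_r).$$

Hence the average of the $z_r$ has expected gap at most $\varepsilon$. ∎
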